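# ON QUADRATIC-SIZE FORMULATIONS OF THE ASYMMETRIC TRAVELING SALESMAN PROBLEM THAT IMPLY ALL SUBTOUR ELIMINATION CONSTRAINTS ON A FIXED NUMBER OF CITIES

Claude

*Autonomous unpublished manuscript*

Sherali and Driscoll (2002) gave a formulation of the Asymmetric Traveling Salesman Problem (ATSP) with $O(n^2)$ variables and constraints whose linear relaxation dominates the lifted Miller-Tucker-Zemlin relaxation and implies the subtour elimination constraints on two cities. We show that two can be replaced by any constant. For every fixed $k\ge3$ and all $n>2k$, we give an explicit formulation with $O(n^2)$ variables and constraints that is strictly tighter than theirs and implies every subtour elimination constraint on at most $k$ cities. The hidden constant is $O(k^4)$. For large $n$, a second, probabilistic, construction keeps the size quadratic while enforcing the cut form of these constraints to within a factor $1-1/\log n$ on all sets of at most $n^{1/5}/\log^2 n$ cities. For costs satisfying the triangle inequality, it also lowers the worst-case integrality ratio from $\Omega(n)$ to $O(n^{4/5}\log n)$. The constants are large, and we make no computational claims.

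---

The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest directed Hamiltonian circuit, or *tour*, on a set of cities $N=\{1,\dots,n\}$, where travel from $i$ to $j$ costs $c_{ij}$. Let the binary variable $x_{ij}$ indicate that $j$ immediately follows $i$, with $x_{jj}\equiv0$. Write $x(S,S')=\sum_{i\in S,\,j\in S'}x_{ij}$ and $\bar S=N\setminus S$. Every tour belongs to the assignment polytope

$$X_{\rm ASSN}=\{x\ge0:\ x(\{i\},N)=x(N,\{i\})=1\ \ \forall i\in N\}\tag{1}$$

and satisfies the subtour elimination constraints of Dantzig, Fulkerson, and Johnson (DFJ) (1954),

$$x(S,\bar S)\ge1\qquad\forall\,\emptyset\ne S\subsetneq N.\tag{2}$$

On $X_{\rm ASSN}$ we have $x(S,\bar S)=x(\bar S,S)$, and (2) is equivalent to $x(S,S)\le|S|-1$.

We call a linear system in $x$ and additional continuous variables a *valid formulation* if its feasible binary vectors $x$ are exactly the tours. Its *size* is its number of variables plus its number of constraints. Formulations are compared by projecting their linear programming (LP) relaxations onto the $x$-space. All logarithms are to the base 2.

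The formulation of Miller, Tucker, and Zemlin (MTZ) (1960) has size $O(n^2)$ but a weak relaxation. Desrochers and Laporte (1991) strengthened it by lifting, obtaining a model that we denote by ATSP-DL. Sherali and Driscoll (2002) then used the Reformulation-Linearization Technique to derive the model ATSP-SD, also of size $O(n^2)$. Their Propositions 1 and 2 state that ATSP-SD is valid, that it dominates ATSP-DL, and that for $n\ge5$ it implies (2) whenever $|S|=2$.

The models known to imply (2) on larger sets have at least cubic size. The multicommodity flow models of Wong (1980) and Claus (1984) imply all of (2) at size $\Theta(n^3)$. The strengthenings of MTZ by Gouveia and Pires (1999), Sarin et al. (2005), Sherali et al. (2006), and Bektaş and Gouveia (2014) use constraints indexed by three or more cities. Öncan et al. (2009) compare many such models. At quadratic size, Angulo and Morán (2024) vary the coefficients of the MTZ, DL, and single-commodity flow models. They obtain stronger relaxations by intersecting whole families of these, which increases the size. We know of no earlier formulation of size $o(n^3)$ that implies even the three-city constraints.

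Recent results on the related spanning tree polytope might suggest that no such formulation exists. Pokutta (2026) shows that the three-vertex constraints alone force $\binom n3$ inequalities in any symmetric extended formulation of that polytope, for $n\ge13$. Pelleriti and Pokutta (2026) prove a lower bound of $\Omega(n^3/\log^7n)$ for the whole polytope without assuming symmetry.

In this paper we show that, for tours, quadratic size suffices for any fixed number of cities. Section 1 recalls ATSP-SD and determines how far it falls short of (2). Section 2 contains the main result, Proposition 5. For $2\le k<n/2$, it gives an explicit tightening of ATSP-SD that implies (2) for all $|S|\le k$ and has size

$$O\big(n^2k^3\min\{k,\ (\log n/\log k)^2\}\big).\tag{3}$$

This is $O(n^2)$ for fixed $k$, and $o(n^3)$ for $k\le n^\alpha$ with any fixed $\alpha<1/3$. Section 3 shows that, for $0<\varepsilon<1$ and $k/\varepsilon\le n/8$, size $O(n^2+n(k\log n/\varepsilon)^5)$ suffices to imply $x(S,\bar S)\ge1-\varepsilon$ for all $1\le|S|\le k$. This yields a quadratic-size formulation with sublinear integrality ratio under the triangle inequality. Section 4 lists open questions.

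Several of our tools come from elsewhere. Flows that drop one unit at each city are due to Gavish and Graves (1978). Our label sets are superimposed codes in the manner of Kautz and Singleton (1964), and the choice of a label that no neighbor can use is borrowed from the coloring algorithm of Linial (1992). Kaibel et al. (2012) used hash functions to obtain small asymmetric formulations of other polytopes. Section 3 uses the storage scheme of Buhrman et al. (2002) inside a butterfly-type routing network.

## 1. THE SUBTOUR BOUNDS IMPLIED BY ATSP-SD

The formulation of Sherali and Driscoll is as follows. In (4)–(8), the indices $i$ and $j$ range over distinct elements of $\{2,\dots,n\}$.

**ATSP-SD:** Minimize $\sum c_{ij}x_{ij}$ over all arcs, subject to $x\in X_{\rm ASSN}$, $x$ binary, and

$$\textstyle\sum_j y_{ij}+(n-1)x_{i1}=u_i\quad\forall i,\tag{4}$$

$$\textstyle\sum_i y_{ij}+1=u_j\quad\forall j,\tag{5}$$

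$$x_{ij}\le y_{ij}\le(n-2)x_{ij}\quad\forall i,j,\tag{6}$$

$$u_j+(n-2)x_{ij}-(n-1)(1-x_{ji})\le y_{ij}+y_{ji}\le u_j-1+x_{ji}\quad\forall i,j,\tag{7}$$

$$2-x_{1j}+(n-3)x_{j1}\le u_j\le n-2-(n-3)x_{1j}+x_{j1}\quad\forall j.\tag{8}$$

The inequality in the next proposition is the familiar single-commodity flow bound (see Öncan et al. 2009). We record its sharpness as a benchmark.

**Proposition 1.** *Let $S\subseteq N\setminus\{1\}$. The LP relaxation of ATSP-SD implies $x(S,\bar S)\ge|S|/(n-1)$. If $3\le|S|\le n-4$, some feasible point attains equality.*

**Proof.** By (4) and (5), $\sum_j(y_{ij}-y_{ji})+(n-1)x_{i1}=1$ for every $i\ge2$. Summing over $i\in S$ and using (6) gives $(n-1)x(S,\bar S)\ge|S|$.

For the second assertion, put $x_{1j}=x_{j1}=1/(n-1)$ for $j\ge2$. For each of the two sets $C=S$ and $C=\bar S\setminus\{1\}$, put

$$x_{ij}=\frac{n-2}{(n-1)(|C|-1)}\qquad\forall i,j\in C,\ i\ne j,$$

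and set all other entries to zero. Then $x\in X_{\rm ASSN}$, $x$ is symmetric, and $x(S,\bar S)=|S|/(n-1)$. Take $u_j=n/2$ and $y_{ij}=(n-1)x_{ij}/2$. Constraints (4)–(6) hold by substitution. Both inequalities in (7) reduce to $x_{ij}\le1/2$, which holds because $|C|\ge3$. Both inequalities in (8) reduce to $1/(n-1)\le1/2$. □

Thus ATSP-SD guarantees a cut value of 1 for two cities, but only $3/(n-1)$ for three.

## 2. APPLICATION OF LABELED FLOWS TO TIGHTEN ATSP-SD

Fix $m$ with $2\le m<n/2$, and let $W=m(m+1)/2$. We build a system that implies (2) for $|S|=m$.

The starting point is a counting argument. Let every city send $m$ units of its own commodity along the tour, dropping one unit at each of the next $m$ cities. Each tour arc then carries exactly $W$ units. Of any two cities, at most one delivers a unit to the other. A set $S$ of $m$ cities therefore supplies $m^2$ units and retains at most $m(m-1)/2$ of them. At least $W$ units must leave $S$, and so $Wx(S,\bar S)\ge W$.

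Written as an LP, this argument needs $n$ commodities on $n^2$ arcs. We compress it in two phases.

**Labeling Phase.** Take an index set $H$ with $|H|=D$, and for each $h\in H$ a coloring $\chi_h$ of $N$ with $p$ colors. A *label* is a pair consisting of an index and a color, so the set $T$ of labels has $pD$ elements. The labels replace the commodities. City $v$ may ship only under the labels in

$$F_v=\{(h,\chi_h(v)):h\in H\}.$$

**Aggregation Phase.** Partition $N$ into a family $\mathcal J$ of $\lceil n/w\rceil$ *blocks* of at most $w$ cities each, and let $J(j)$ be the block containing $j$. For each $h\in H$, take a map $\sigma_h$ from $N$ to a set $Q$ of *tags*. For a label $t$ with index $h$, write $\sigma_t=\sigma_h$. Flow with label $t$ travels from $i$ to $j$ through the intermediate node $(J(j),\sigma_t(i))$, which we call a *cell*. Many arcs share one cell.

We call these choices *$m$-admissible* if there are integers $\mu\ge1$ and $\nu\ge0$ with the following properties. Any two distinct cities have the same color for at most $\mu$ indices and the same tag for at most $\nu$ indices, and

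$$D\ge6m\mu+4m^2w\nu.\tag{9}$$

For each label $t$, let $g_{it}$ and $b_{it}$ be the amounts supplied and absorbed at city $i$, with $g_{it}\equiv0$ for $t\notin F_i$. Let $\varphi^t_{iJ}$ be the flow from $i$ to the cell $(J,\sigma_t(i))$, and let $\psi^t_{qj}$ be the flow from the cell $(J(j),q)$ to $j$. The variables $s_{ij}$, for $i,j\in N$, account for flow that reaches $j$ from another city having the tag of $i$. We abbreviate

$$E_{ij}=\sum_{t\in F_i}b_{jt}+\sum_{j'\in J(j)}s_{ij'}.\tag{10}$$

**LF($m$):** $\ g,b,\varphi,\psi,s\ge0$, and

$$\sum_{t\in F_i}g_{it}=m\qquad\forall i\in N,\tag{11}$$

$$\sum_{J\in\mathcal J}\varphi^t_{iJ}-\sum_{q\in Q}\psi^t_{qi}=g_{it}-b_{it}\qquad\forall i\in N,\ t\in T,\tag{12}$$

$$\sum_{j\in J}\psi^t_{qj}-\sum_{i:\,\sigma_t(i)=q}\varphi^t_{iJ}=0\qquad\forall J\in\mathcal J,\ q\in Q,\ t\in T,\tag{13}$$

$$\sum_{t\in T}\varphi^t_{iJ}\le W\,x(\{i\},J)\qquad\forall i\in N,\ J\in\mathcal J,\tag{14}$$

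$$\sum_{t\in T}\psi^t_{\sigma_t(i),\,j}\le Wx_{ij}+s_{ij}\qquad\forall i,j\in N,\tag{15}$$

$$E_{jj}=0\quad\forall j\in N,\qquad E_{ij}+E_{ji}\le1\quad\forall i\ne j.\tag{16}$$

Sharing labels and cells causes errors, and (10) charges each error to a pair of cities. For a pair that is close on the tour, (16) has no slack, so we must choose labels that cause no error. For a pair that is far apart, neither city delivers to the other, and (16) leaves a whole unit to pay for errors.

**Proposition 2.** *If the choices are $m$-admissible, then every tour $x$ extends to a solution of LF($m$).*

**Proof.** Let $\pi(i)$ be the successor of $i$, and let $d(i,j)\in\{0,\dots,n-1\}$ be the number of steps from $i$ to $j$ along the tour. The *distance* between $i$ and $j$ is $\min\{d(i,j),d(j,i)\}$. Call $i$ and $j$ *close* if their distance is at most $m$. In particular, each city is close to itself.

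*Choice of labels.* Call $t\in F_v$ *safe for $v$* if both of the following hold.

(S1) We have $t\notin F_i$ for every $i\ne v$ at distance at most $2m$ from $v$.

(S2) We have $\sigma_t(i)\ne\sigma_t(a)$ whenever $d(v,a)\le m-1$, $i\ne a$, and $i$ is close to some city of $J(\pi(a))$.

Condition (S1) excludes at most $4m\mu$ labels of $F_v$. In (S2) there are $m$ choices of $a$ and, for each, at most $(2m+1)w$ choices of $i$. Since $F_v$ has one label per index, (S2) excludes at most $m(2m+1)w\nu$ labels. By (9) and $m\ge2$, the number of safe labels is at least

$$2m\mu+(2m^2-m)w\nu\ \ge\ 2(m\mu+Ww\nu).$$

Let $\lambda_v$ be the uniform probability distribution on the labels safe for $v$. Then

$$\lambda_v(t)\le\theta\equiv\frac1{2(m\mu+Ww\nu)}\qquad\forall t\in T.\tag{17}$$

*Definition of the solution.* Put

$$g_{it}=m\lambda_i(t),\qquad b_{it}=\sum_{v:\,1\le d(v,i)\le m}\lambda_v(t),\qquad \gamma_{it}=\sum_{v:\,d(v,i)\le m-1}\big(m-d(v,i)\big)\lambda_v(t).$$

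Send $\gamma_{it}$ units of label $t$ from $i$ to $\pi(i)$. That is, set

$$\varphi^t_{i,J(\pi(i))}=\psi^t_{\sigma_t(i),\pi(i)}=\gamma_{it},$$

and set all other flow variables to zero. Constraints (11) and (13) are immediate. Constraint (12) is the identity $\gamma_{it}-\gamma_{\pi^{-1}(i),t}=g_{it}-b_{it}$, and (14) follows from $\sum_t\gamma_{it}=W$.

Now fix $j$ and let $a=\pi^{-1}(j)$. For $i=a$, the left side of (15) equals $W$, and we set $s_{aj}=0$. For $i\ne a$, we set $s_{ij}$ equal to the left side of (15), namely

$$s_{ij}=\sum_{t:\,\sigma_t(i)=\sigma_t(a)}\gamma_{at}.\tag{18}$$

Thus (15) holds. Each $F_v$ contains at most $\nu$ of the labels in the sum (18), so (17) gives

$$s_{ij}\le W\nu\theta\qquad\forall i,j\in N.\tag{19}$$

It remains to verify (16). The first term of $E_{ij}$ is

$$\sum_{t\in F_i}b_{jt}=\sum_{v:\,1\le d(v,j)\le m}\lambda_v(F_i).\tag{20}$$

*Close pairs.* Suppose that $i$ and $j$ are close. Every $v$ in (20) is at distance at most $2m$ from $i$. By (S1), $\lambda_v(F_i)=0$ unless $v=i$. Hence (20) equals 1 if $1\le d(i,j)\le m$, and 0 otherwise.

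Next take $j'\in J(j)$ and let $a=\pi^{-1}(j')$. If $i=a$, then $s_{ij'}=0$ by definition. Suppose that $i\ne a$. Any $t$ with $\gamma_{at}>0$ is safe for some $v$ with $d(v,a)\le m-1$. As $i$ is close to the city $j\in J(\pi(a))$, condition (S2) gives $\sigma_t(i)\ne\sigma_t(a)$. By (18), again $s_{ij'}=0$.

The second term of $E_{ij}$ therefore vanishes, and in particular $E_{jj}=0$. For $i\ne j$ we have $d(i,j)+d(j,i)=n>2m$, so at most one of these two numbers is at most $m$. Hence $E_{ij}+E_{ji}\le1$.

*Other pairs.* Suppose that $i$ and $j$ are not close. Then each of the $m$ cities $v$ in (20) differs from $i$, and so $\lambda_v(F_i)\le\mu\theta$. With (19), this gives

$$E_{ij}\le m\mu\theta+wW\nu\theta=1/2.$$

Likewise $E_{ji}\le1/2$, and (16) holds. □

**Proposition 3.** *Every solution of LF($m$) with $x\ge0$ satisfies $x(S,\bar S)\ge1$ for all $S\subseteq N$ with $|S|=m$.*

**Proof.** Let $S^*$ be the union of the blocks that meet $S$. Fix a label $t$. Add the equations (12) for $i\in S$ and the equations (13) for $J\subseteq S^*$ and $q\in\sigma_t(S)$. The variables $\varphi^t_{iJ}$ with $i\in S$ and $J\subseteq S^*$ cancel. So do the variables $\psi^t_{qj}$ with $q\in\sigma_t(S)$ and $j\in S$. Drop the remaining terms that have a negative sign, and bound the sum over $q\in\sigma_t(S)$ by a sum over $i\in S$. This gives

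$$\sum_{i\in S}(g_{it}-b_{it})\le\sum_{i\in S}\ \sum_{J:\,J\cap S=\emptyset}\varphi^t_{iJ}+\sum_{i\in S}\ \sum_{j\in S^*\setminus S}\psi^t_{\sigma_t(i),\,j}.\tag{21}$$

Now sum (21) over $t\in\bigcup_{i\in S}F_i$. By (11), the left side is at least

$$m^2-\sum_{i,j\in S}\ \sum_{t\in F_i}b_{jt}.$$

By (14) and (15), the right side is at most

$$Wx(S,N\setminus S^*)+Wx(S,S^*\setminus S)+\sum_{i\in S}\sum_{j'\in S^*}s_{ij'}\ \le\ Wx(S,\bar S)+\sum_{i,j\in S}\ \sum_{j'\in J(j)}s_{ij'}.$$

Using (10) and (16), we conclude that

$$Wx(S,\bar S)\ge m^2-\sum_{i,j\in S}E_{ij}\ge m^2-\frac{m(m-1)}2=W.\qquad\square$$

We next choose the parameters. Labeling alone gives part (a) below, which is within a factor $O(\log^2n)$ of quadratic size for fixed $m$. Part (b) removes this factor. For fixed $m$ it uses about $\sqrt n$ labels, but routes each of them through a network with only about $n^{3/2}$ arcs.

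**Proposition 4.** *For $2\le m<n/2$, each of the following size bounds for LF($m$) is achieved by $m$-admissible choices that can be constructed deterministically in time polynomial in $n$:*

*(a) $O\big(n^2m^2(\log n/\log m)^2\big)$;*

*(b) $O(n^2m^3)$.*

**Proof.** Counting variables and constraints, and using $|\mathcal J|\le n$, we find that LF($m$) has size

$$O\big(n^2+npD(\lceil n/w\rceil+|Q|)\big).\tag{22}$$

(a) Let $\kappa=\lceil\log n/\log m\rceil\ge2$, and let $p$ be a prime with $6m\kappa\le p\le12m\kappa$. Since $p^\kappa\ge n$, we can give the cities distinct polynomials $P_i$ of degree less than $\kappa$ over the field $\mathbb F_p$. Take $H=\mathbb F_p$ and $\chi_h(i)=P_i(h)$, so that $D=p$ and we may take $\mu=\kappa-1$. Take $w=1$, $Q=N$, and $\sigma_h(i)=i$, so that $\nu=0$. Then (9) holds, and (22) is $O(n^2p^2)$, as required.

(b) If $m>\sqrt n$, use (a). Otherwise let $p$ be a prime with $24m\le p\le48m$, and let $\rho$ be the least integer such that $\rho\ge2$ and $p^{2\rho}\ge n$. Take $H=\mathbb F_p^{\,\rho}$. Then

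$$576m^2\le D=p^\rho\le\max\{p^2,\,p\sqrt n\}=O(m\sqrt n).$$

There are $p^{(\rho+1)(\rho+2)/2}\ge p^{2\rho}\ge n$ polynomials of degree at most two in $\rho$ variables over $\mathbb F_p$. Give the cities distinct such polynomials $P_i$, and put $\chi_h(i)=P_i(h)$. By the Schwartz-Zippel bound, a nonzero polynomial of degree at most two has at most $2p^{\rho-1}$ zeros in $H$. We may therefore take $\mu=2D/p$, and then $6m\mu\le D/2$.

For the tags, identify both $H$ and $Q$ with the field of order $D$. Since $D^2\ge n$, we can give the cities distinct pairs $(\alpha_i,\alpha_i')$ of field elements. Put $\sigma_h(i)=\alpha_i+\alpha_i'h$, so that $\nu=1$. Finally, take $w=\lfloor D/(8m^2)\rfloor$. Then $4m^2w\nu\le D/2$, and (9) holds.

Since $w\ge D/(16m^2)$,

$$npD(\lceil n/w\rceil+|Q|)\le16pm^2n^2+2npD^2=O(m^3n^2).\qquad\square$$

We can now state the proposed formulation. Each system LF($m$) has its own auxiliary variables and uses whichever construction of Proposition 4 is smaller.

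**ATSP-SD($k$):** Minimize $\sum c_{ij}x_{ij}$ subject to the constraints of ATSP-SD and of LF($m$) for $m=2,\dots,k$.

**Proposition 5 (main result).** *Let $2\le k<n/2$. Then ATSP-SD($k$) is a valid formulation of the ATSP whose size is bounded by (3), and hence is $O(n^2)$ for fixed $k$. Its LP relaxation implies (2) for every $S$ with $1\le\min\{|S|,n-|S|\}\le k$. For $k\ge3$, this relaxation is strictly tighter than those of ATSP-SD and ATSP-DL.*

**Proof.** Sherali and Driscoll (2002, Proposition 1) show that ATSP-SD is valid and that its relaxation is contained in that of ATSP-DL. By Proposition 2, the added systems exclude no tour, so ATSP-SD($k$) is valid. Summing each bound of Proposition 4 over $m\le k$, and using $m/\log m=O(k/\log k)$, gives (3).

Constraint (2) follows from (1) when $|S|=1$ and from Proposition 3 when $2\le|S|\le k$. It follows for the complements of these sets because $x(S,\bar S)=x(\bar S,S)$.

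If $k\ge3$, then $n\ge7$. Proposition 1 gives a point of the ATSP-SD relaxation with $x(S,\bar S)=3/(n-1)<1$ for $S=\{2,3,4\}$. The new relaxation excludes this point. □

**Remark 1.** Our notion of size does not count nonzero coefficients. For fixed $k$, construction (b) has $O(n^{5/2})$ nonzeros. Construction (a) has $O(n^2\log^2n)$ variables, constraints, and nonzeros. The constants are large: already for $m=3$, construction (b) uses several thousand times $n^2$ variables.

**Remark 2.** The systems LF($m$) share only the variables $x$ with ATSP-SD. They can therefore be appended to any model whose feasible solutions are tours, including the precedence constrained model of Sherali and Driscoll (2002, §3).

## 3. EXTENSION TO LARGER SETS OF CITIES

If a small loss in (2) is acceptable, then $k$ can grow as a power of $n$ while the size stays quadratic. Throughout this section, $k\ge1$ is an integer, $0<\varepsilon<1$, $k/\varepsilon\le n/8$, and $r=\lceil\log n\rceil$.

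We begin with the combinatorial tool. Let $M\ge1$ and $1/\eta\ge2$ be integers, and let $D=3r/\eta$. Given maps $\xi_1,\dots,\xi_D$ on $N$, write

$$G_v=\{(h,\xi_h(v)):1\le h\le D\},\qquad G(X)=\bigcup_{v\in X}G_v.$$

Call the maps *$(M,\eta)$-expanding* if $|G(X)|\ge(1-\eta)D|X|$ whenever $|X|\le2M$. The next proposition is a variant of the scheme of Buhrman et al. (2002). We prove it in the form that we need.

**Proposition 6.** *(a) If the values $\xi_h(v)$ are independent and uniform on a set of at least $12M/\eta$ elements, then the maps are $(M,\eta)$-expanding with probability at least $1-2/n^2$.*

*(b) If the maps are $(M,\eta)$-expanding and $|X|\le M$, then there are pairwise disjoint sets $K_a\subseteq G_a$, $a\in X$, each of size $(1-\eta)D$, such that*

$$\sum_{a\in X\setminus\{v\}}|G_v\cap K_a|\le2\eta D\qquad\forall v\in N.\tag{23}$$

**Proof.** (a) Fix $X$ with $1\le|X|=\ell\le2M$, and reveal its $D\ell$ pairs $(h,\xi_h(v))$ one at a time. Conditionally on the past, each repeats an earlier pair with probability at most $\eta/6$. Expansion can fail for $X$ only if there are at least $\eta D\ell=3r\ell$ repeats. This has probability at most

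$$\binom{D\ell}{3r\ell}(\eta/6)^{3r\ell}\le(e/6)^{3r\ell}\le n^{-3\ell}.$$

Summing over all $X$ gives at most $\sum_{\ell\ge1}n^{-2\ell}\le2/n^2$.

(b) We may assume $X\ne\emptyset$. Start with $Y=X$. As long as some $v\notin Y$ satisfies $|G_v\cap G(Y)|>2\eta D$, add it to $Y$. After $|X|$ additions we would have $|Y|=2|X|$ and

$$|G(Y)|<D|X|+(1-2\eta)D|X|=(1-\eta)D|Y|,$$

contrary to expansion. So the process stops with $|Y|<2M$.

Every subset of $Y$ expands. By Hall's theorem, there are pairwise disjoint sets $K_a\subseteq G_a$ of size $(1-\eta)D$ for all $a\in Y$. If $v\notin Y$, then (23) holds by the stopping rule. If $v\in Y$, the left side of (23) is at most $|G_v\setminus K_v|=\eta D$. □

**Labeling Phase.** Put

$$L=\lceil8k/\varepsilon\rceil\le n,\qquad\eta_0=1/\lceil4/\varepsilon\rceil,\qquad D_0=3r/\eta_0.$$

By Proposition 6(a), there are $(L,\eta_0)$-expanding colorings $\chi_1,\dots,\chi_{D_0}$ with $12L/\eta_0$ colors. Define the label set $T$ and the sets $F_v$ from these as in §2. Then $|T|=O(kr/\varepsilon^3)$.

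**Aggregation Phase.** Put

$$\eta=1/\lceil16(r+1)k^2/\varepsilon\rceil,\qquad D=3r/\eta,\qquad D'=(1-(r+1)\eta)D,\qquad\beta=\lceil\log(12/\eta)\rceil.$$

Note that $D'\ge(1-\varepsilon/16)D\ge D/2$. Choose maps $\sigma_1,\dots,\sigma_D$ from $N$ to $\{0,1\}^{r+\beta}$ such that, for each $l=0,\dots,r$, their truncations to the first $r+\beta-l$ bits are $(2^{r-l},\eta)$-expanding. Random maps have this property with probability at least $1-2(r+1)/n^2>0$.

Name the cities by distinct strings of $r$ bits. For $i,j\in N$ (possibly equal), $1\le h\le D$, and $0\le l\le r$, define the cell

$$C_l(h,i,j)=\big(l,\ h,\ \text{first }l\text{ bits of }j,\ \text{first }r+\beta-l\text{ bits of }\sigma_h(i)\big)$$

and the route

$$R(h,i,j):\quad i\to C_0(h,i,j)\to C_1(h,i,j)\to\dots\to C_r(h,i,j)\to j.$$

Let $\mathcal A$ be the set of arcs that occur in these routes. Each level $l$ has at most $D2^{r+\beta}$ cells. Each cell has at most two outgoing arcs, and each city has $D$. Hence

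$$|\mathcal A|=O(rnD/\eta)=O(nk^4r^4/\varepsilon^2).$$

Let $\mathcal B_l(i,j)$ be the set of arcs that, for some $h$, enter $C_l(h,i,j)$ without belonging to $R(h,i,j)$. This set depends on $j$ only through its first $l$ bits. There are therefore fewer than $n2^{r+1}<4n^2$ distinct sets of this kind.

The following system has capacity variables $z_\omega$, flow variables $f^t_\omega$, and demand variables $g_{vt}$. For a cell or city $\tau$, we write $\Delta^t(\tau)$ for the inflow minus the outflow of $f^t$ at $\tau$.

**AF($k,\varepsilon$):** $\ g\ge0$, and

$$0\le f^t_\omega\le z_\omega\qquad\forall\omega\in\mathcal A,\ t\in T,\tag{24}$$

$$\Delta^t(C)=0,\qquad\Delta^t(v)\ge g_{vt}-2/L\qquad\text{for all cells }C,\ v\in N,\ t\in T,\tag{25}$$

$$\sum_{t\in F_v}g_{vt}\ge(1-\eta_0)D_0\qquad\forall v\in N,\tag{26}$$

$$\sum_{\omega\in\mathcal B_l(i,j)}z_\omega\le4\eta\qquad\text{for each distinct set }\mathcal B_l(i,j),\tag{27}$$

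$$D'z_{(C,j)}\le\sum_{(h,i):\,C_r(h,i,j)=C}x_{ij}\qquad\forall(C,j)\in\mathcal A\text{ with }j\in N.\tag{28}$$

**Proposition 7.** *Let $k\ge1$, $0<\varepsilon<1$, and $k/\varepsilon\le n/8$. With the maps chosen as above, AF($k,\varepsilon$) has size $O(n^2+n(k\log n/\varepsilon)^5)$, and every tour extends to a solution of it. Every solution with $x\in X_{\rm ASSN}$ satisfies $x(S,\bar S)\ge1-\varepsilon$ for all $S$ with $1\le|S|\le k$.*

**Proof.** The size is $O(n^2+|T||\mathcal A|)$, which gives the stated bound.

*Capacities for a tour.* Let $\pi$ be the successor map of a tour. For each level $l$, group the cities $a$ according to the first $l$ bits of $\pi(a)$. Each group has at most $2^{r-l}$ members. Apply Proposition 6(b) to each group, using the truncated maps of level $l$. For each city $a$, let $I^l_a$ be the set of indices $h$ occurring in the resulting set $K_a$, and put $I_a=\bigcap_{l=0}^rI^l_a$. Then $|I_a|\ge D'$.

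Let $z^a$ be the unit flow from $a$ to $\pi(a)$ that is spread evenly over the routes $R(h,a,\pi(a))$ with $h\in I_a$. Put $z=\sum_az^a$. Each route has weight at most $1/D'$, and only routes from $\pi^{-1}(j)$ enter city $j$. This gives (28).

For (27), consider a route $R(h,a,\pi(a))$ of positive weight that passes through $C_l(h,i,j)$. Then $a$ lies in the level-$l$ group determined by the first $l$ bits of $j$, we have $h\in I^l_a$, and the truncations of $\sigma_h(a)$ and $\sigma_h(i)$ agree. If $a=i$, the route coincides with $R(h,i,j)$ up to this cell, so it uses no arc of $\mathcal B_l(i,j)$. By (23), there are at most $2\eta D$ such pairs $(h,a)$ with $a\ne i$, and each of these routes uses at most one arc of $\mathcal B_l(i,j)$. The left side of (27) is thus at most $2\eta D/D'\le4\eta$.

*Flows for a tour.* Cut the tour into $\lceil n/L\rceil$ segments of at most $L$ consecutive cities. Apply Proposition 6(b) to each segment, using the colorings $\chi_h$. This gives sets $K_v\subseteq F_v$ of size $(1-\eta_0)D_0$ that are disjoint within each segment.

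For $t\in K_v$, set $g_{vt}=1$ and send one unit of label $t$ along the tour from the first city of the segment of $v$ to $v$, replacing each tour arc $(a,\pi(a))$ by the flow $z^a$. Set all other $g_{vt}$ to zero. Each tour arc is used at most once per label, so (24) holds. Constraint (26) and conservation at the cells hold as well. Moreover, $\Delta^t(v)\ge g_{vt}-1$ if $v$ begins a segment, and $\Delta^t(v)=g_{vt}$ otherwise.

Now average $(f,g)$ over the $n$ rotations of the cutting pattern. Each city begins a segment in a fraction $\lceil n/L\rceil/n\le2/L$ of them. The average therefore satisfies (25) as well.

*The cut bound.* Take any solution and any $S$ with $1\le|S|\le k$. Let $U$ consist of $S$ and all cells $C_l(h,i,j)$ with $i,j\in S$. Pick $v\in S$. By (26), some label $t$ has $g_{vt}\ge1-\eta_0$. By (25), the net inflow of $f^t$ into $U$ is at least

$$1-\eta_0-2k/L\ge1-\varepsilon/2.$$

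By (24), the arcs entering $U$ have at least this total capacity. These arcs are of two kinds.

First, an arc may enter a cell $C_l(h,i,j)$ with $i,j\in S$. The whole route $R(h,i,j)$ lies in $U$, so the arc belongs to $\mathcal B_l(i,j)$. By (27), such arcs have total capacity at most $4\eta(r+1)k^2\le\varepsilon/4$.

Second, an arc may go from a cell $C\notin U$ to a city $j\in S$. Then every city $i$ in the corresponding sum (28) lies outside $S$. Each triple $(h,i,j)$ occurs in only one constraint (28), so such arcs have total capacity at most $(D/D')\,x(\bar S,S)$.

It follows that

$$x(S,\bar S)=x(\bar S,S)\ge(1-\varepsilon/16)(1-3\varepsilon/4)\ge1-\varepsilon.\qquad\square$$

The *metric integrality ratio* of a formulation is the supremum of the optimal tour cost divided by the LP value. The supremum is taken over nonnegative costs that satisfy the triangle inequality and have positive optimal tour cost. We use the following theorem of Traub and Vygen (2022). For such costs, if $x\ge0$ has equal inflow and outflow at each city and satisfies (2), then some tour costs at most $22\sum c_{ij}x_{ij}$.

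**Proposition 8.** *Fix $k_0\ge3$. For all sufficiently large $n$, there is a valid formulation of size $O(n^2)$ that contains the constraints of ATSP-SD and has the following properties.*

*(a) Its relaxation implies (2) for $1\le|S|\le k_0$.*

*(b) Its relaxation implies $x(S,\bar S)\ge1-1/\log n$ for $1\le|S|\le n^{1/5}/\log^2n$.*

*(c) Its metric integrality ratio is $O(n^{4/5}\log n)$.*

*In contrast, the metric integrality ratio of ATSP-SD is at least $(n-1)/3$ for $n\ge7$.*

**Proof.** Let $k_1=\lfloor n^{1/5}/\log^2n\rfloor$ and $k_2=\lfloor n^{1/5}/\log n\rfloor$. Append AF($k_1,1/\log n$) and AF($k_2,1/2$) to ATSP-SD($k_0$). Propositions 5 and 7 give validity, the size bound, (a), and (b).

For (c), let $x$ be feasible for the relaxation, and let $\emptyset\ne S\subseteq N\setminus\{1\}$. If $|S|\le k_2$, then $x(S,\bar S)\ge1/2$ by Proposition 7. Otherwise $x(S,\bar S)\ge k_2/(n-1)$ by Proposition 1. Sets containing city 1 are covered by taking complements. For large $n$, the vector $(n-1)x/k_2$ therefore satisfies (2), and it has equal inflow and outflow at each city. The ratio is thus at most $22(n-1)/k_2=O(n^{4/5}\log n)$.

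For the last assertion, let $S=\{2,3,4\}$. Put $c_{ij}=1$ if exactly one of $i,j$ lies in $S$, and $c_{ij}=0$ otherwise. These costs satisfy the triangle inequality, and an optimal tour costs 2. The point constructed in Proposition 1 costs $6/(n-1)$. □

**Remark 3.** Unlike §2, this section obtains its maps by the probabilistic method. Random maps have the required expansion with probability $1-O(\log n/n^2)$, but we do not give an efficient way to certify a particular choice.

## 4. CONCLUSIONS

The formulation of Sherali and Driscoll has quadratic size and implies the two-city DFJ constraints. We have shown that quadratic size is enough to imply the DFJ constraints on any fixed number of cities. It is also enough to enforce their cut form, up to a factor tending to one, on sets of up to $n^{1/5}/\log^2n$ cities.

These results concern what compact formulations can express. We have not tested the models computationally, and their constants would have to be reduced substantially for practical use. Three questions remain open. Can the constraints (2) be implied exactly at size $O(n^2)$ for all $|S|\le k$, with $k$ tending to infinity? Can the exponent $1/5$ in Proposition 8 be increased? Does some valid formulation of size $o(n^3)$ imply all of (2)?
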